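\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\InfNorm}[1]{\Vert #1 \Vert_{\infty}}

\title{The sharp sample size for confidence regions on RKHS.\\ The Paley-Wiener case in every dimension.}
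\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study global confidence regions for a band-limited function observed without noise at $n$ uniform random points of a compact set $\X\subset\R^d$ satisfying a cone condition. As in the work of Gamboa and Roustant, bounds are known on the sup-norm of the function and on its energy outside $\X$. For large bandwidths, we prove an all-or-nothing transition at the Nyquist number $N$, in every dimension. If $n\leq(1-\eps)N$, no valid region has a maximal width asymptotically smaller than the trivial one. If $n\geq(1+\eps)N$, the RKHS region has width $\exp(-\Theta(n^{1/d}\log(2n/N)))$ with high probability, and no valid region improves the order of this exponent.
\end{abstract}

\section{Introduction}

Let an unknown function $f$ be evaluated exactly at independent uniform points $X_1,\dots,X_n$ of a compact set $\X\subset\R^d$. When $f$ belongs to a reproducing kernel Hilbert space (RKHS), Gamboa and Roustant \cite{GR} obtain confidence regions of the form
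\begin{equation}\label{eq:region}
\prob\left(\forall x\in\X,\ |f(x)-\hat f(x)|\leq z_\alpha\sqrt{C(x)}\right)\geq 1-\alpha .
\end{equation}
Here $\hat f$ is the minimal norm interpolator, $C$ is the power function, and $z_\alpha$ is an upper confidence bound for the norm of $f$. Their first example, which goes back to Cs\'aji and Horv\'ath \cite{CH}, is the Paley-Wiener space on the line, under the assumptions $\InfNorm{f}<C_1$ and $\int_{\X^c}f^2<\delta_0$. They observe that the regions overcover, and attribute this to the Hoeffding and Cauchy-Schwarz inequalities. We ask how much any other construction could gain, in number of observations or in width.

\bigskip\noindent
Let the spectrum of $f$ lie in $\eta S$, where $S\subset\R^d$ is fixed and $\eta$ is the bandwidth. The natural unit for $n$ is the Nyquist number
\begin{equation}\label{eq:N}
N=|\X|\,|S|\,(\eta/2\pi)^d .
\end{equation}
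It corresponds to Landau's necessary density for stable sampling \cite{Landau}, which is approached by structured sets such as quasicrystals \cite{MM}. Independent points leave large holes, and the available guarantees require more of them. Bass and Gr\"ochenig \cite{BG13} prove a sampling inequality, for functions concentrated on a cube, with a number of uniform points of order $N\log N$. They expect this order to be optimal for their inequality. The recent work \cite{MiNCE} shows, under a different tail assumption, that minimal norm regions are uniformly consistent when $\eta$ is fixed and $n\to\infty$.

Sharper results exist on the line, where the zeros of an entire function can be counted. See for instance \cite{HZ} for optimal recovery from equispaced points and \cite{Ghosh} for completeness along the sine process. For $d\geq2$ the zeros form hypersurfaces, and a design of arbitrarily high density may lie in the zero set of a single band-limited function. To our knowledge, the number of random points needed for a narrow region has not been determined in that case.

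\bigskip\noindent
We show that this number is $(1+o(1))N$. We assume that $\X$ satisfies a cone condition and that $S$ is a symmetric compact neighborhood of the origin with negligible boundary. Neither set needs to be convex or connected. For fixed $\eps\in(0,1)$ and large $\eta$, our results are the following.
\begin{itemize}
\item If $n\leq(1-\eps)N$, every region of half-width $(1-\eps)C_1$ has worst-case coverage at most $\eps$, for any design chosen before the observations (Proposition~\ref{prop:below}). In terms of maximal width, one cannot beat the band $[-C_1,C_1]$, which ignores the data.
\item If $n\geq(1+\eps)N$, the region \eqref{eq:region} has half-width at most $e^{-c\eta}$ with high probability, on the whole of $\X$, holes and corners included (Proposition~\ref{prop:above}). If $S$ is convex and $\X$ is a union of balls of a fixed radius, the half-width already tends to zero for $n\geq(1+\eta^{-1/7})N$.
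\item For all $n\geq(1+\eps)N$, the logarithm of the inverse width has order $n^{1/d}\log(2n/N)$, both for \eqref{eq:region} and for the best possible region (Proposition~\ref{prop:rate}).
\end{itemize}

\bigskip\noindent
The main step replaces zero counting by an argument on random trigonometric interpolation (Lemma~\ref{lem:torus}). Its ingredients have relatives elsewhere. The use of the distance from one row of a random matrix to the span of the others is standard \cite{RV}. Symmetry is used to reach a dimension-counting threshold for erasure codes in \cite{Kudekar}. Our auxiliary multiplier resembles the error-locator polynomial of the Berlekamp-Welch decoder. The band-limited windows that we use are classical.

Section~\ref{sect:frame} sets the notation. Sections~\ref{sect:below} and \ref{sect:above} treat the two sides of the threshold, and Section~\ref{sect:rate} the order of the width. Section~\ref{sect:concl} discusses what remains open. The classical facts (A1)--(A6) invoked in the proofs are stated in the Appendix.

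\section{General framework}\label{sect:frame}

\subsection{The Paley-Wiener space and its confidence region}

We write $|E|$ for the Lebesgue measure of $E$, $B(x,r)$ for the closed Euclidean ball, and $E_\delta=E+B(0,\delta)$. Two assumptions hold throughout.
\begin{itemize}
\item The set $\X$ is compact and nonempty, and there exist $r_0,\beta\in(0,1]$ with the following property. For each $x\in\X$ there is a unit vector $\nu$ such that
\begin{equation}\label{eq:cone}
B(x+s\nu,\beta s)\subset\X\qquad(0<s\leq r_0).
\end{equation}
Convex bodies and closures of bounded Lipschitz domains qualify. By the Lebesgue density theorem, \eqref{eq:cone} implies $|\partial\X|=0$.
\item The set $S=-S$ is compact, contains $0$ in its interior, and $|\partial S|=0$. We fix $\sigma\geq1$ such that $S\subset B(0,\sigma)$.
\end{itemize}
The spectrum of $g$ is the support of its Fourier transform $\int g(x)e^{-i\xi\cdot x}dx$, understood as a distribution. For $\eta\geq1$, let $\cH$ be the space of real functions of $L^2(\R^d)$ with spectrum in $\eta S$. With the $L^2$ norm, it is a RKHS with kernel
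$$K(x,y)=(2\pi)^{-d}\int_{\eta S}e^{i\xi\cdot(x-y)}d\xi,\qquad K(x,x)=N/|\X|.$$
Given $C_1,\delta_0>0$, the unknown function belongs to
$$\cF=\Big\{f\in\cH:\ \InfNorm{f}<C_1,\ \int_{\R^d\setminus\X}f^2<\delta_0\Big\}.$$
The interpolator $\hat f$ is the orthogonal projection of $f$ on the span of the $K(X_i,\cdot)$. If $(e_j)$ is an orthonormal basis of this span, the power function is $C(x)=K(x,x)-\sum_j e_j(x)^2$. Consequently,
\begin{equation}\label{eq:power}
\sqrt{C(x)}=\max\{F(x):\ F\in\cH,\ \Vert F\Vert_2\leq1,\ F(X_1)=\dots=F(X_n)=0\},
\end{equation}
and, for every design,
\begin{equation}\label{eq:trace}
\int_\X C(x)\,dx\geq N-n .
\end{equation}
By the argument of \cite[Corollary 1]{GR}, the coverage property \eqref{eq:region} holds on $\cF$ with\footnote{That corollary concerns $\X=[0,1]$ and $S=[-1,1]$. It is printed with $C_1$ where Hoeffding's inequality gives $C_1^2$. Our bounds on the width hold for both versions.}
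$$z_\alpha^2=|\X|\left(\frac1n\sum_{i=1}^nf(X_i)^2+C_1^2\sqrt{\frac{-\log\alpha}{2n}}\right)+\delta_0 .$$
We denote the maximal half-width of this region by
$$W=z_\alpha\sup_{x\in\X}\sqrt{C(x)}.$$

The letters $c$ and $A$ stand for positive constants that may change from line to line. They may depend on $\X,S,C_1,\delta_0,\alpha$, and on $\eps$ when $\eps$ is fixed, but never on $\eta$, $n$ or $f$. For $f\in\cF$ we have $\delta_0\leq z_\alpha^2\leq A$ and $\Vert f\Vert_2\leq A$. Moreover $\InfNorm{F}^2\leq\Vert F\Vert_2^2\,N/|\X|$ on $\cH$. Hence \eqref{eq:power} gives
\begin{equation}\label{eq:WU}
\sup_\X|f-\hat f|\leq AW\qquad\text{and}\qquad W\leq A\sqrt N\,U,
\end{equation}
where
$$U=\sup\big\{|F(x)|:\ x\in\X,\ F\in\cH,\ \InfNorm F\leq1,\ F(X_1)=\dots=F(X_n)=0\big\}.$$
Since $U$ depends only on the design, our upper bounds on $W$ will hold simultaneously for all $f\in\cF$.

\subsection{Comparison with arbitrary regions}

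A procedure consists of a design of $n$ points, with any joint law not depending on $f$, and of an estimator $\tilde f$ such that each $\tilde f(x)$ is a measurable function of the data. The best coverage attainable with half-width $w$ is
$$\cR_n(w)=\sup_{\text{procedures}}\ \inf_{f\in\cF}\ \prob\Big(\sup_\X|f-\tilde f|\leq w\Big).$$
For measurability, the inner supremum is taken over a fixed countable dense subset of $\X$.

This quantity also controls bands with a variable, data-dependent width. Suppose that, for all $f\in\cF$, a band covers $f$ with probability at least $1-\alpha$ and has maximal half-width at most $w$ with probability at least $1-\alpha'$. Taking its midpoint as $\tilde f$ gives $\cR_n(w)\geq1-\alpha-\alpha'$.

To bound $\cR_n(w)$ from above, it is enough to find a prior distribution on $\cF$ under which the probability of success is small, for every fixed design and every estimator.

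\section{Confidence regions below the Nyquist number}\label{sect:below}

If $n\leq(1-\eps)N$, then \eqref{eq:trace} gives $W^2\geq\delta_0\eps N/|\X|$, so that the region \eqref{eq:region} is uninformative for large $\eta$. This does not by itself rule out other methods. Indeed, the extremal functions in \eqref{eq:power} depend on the design, whereas $f$ is fixed before the design is drawn. We get around this by localizing these functions until they form a totally bounded family. A prior can then guess some of them by chance.

\begin{prop}[No region improves on the trivial band]\label{prop:below}
Fix $\eps\in(0,1)$. For all $\eta$ large enough and all $n\leq(1-\eps)N$,
$$\cR_n\big((1-\eps)C_1\big)\leq\eps .$$
\end{prop}

\begin{proof}
As $\delta_0$ is arbitrary, we may take $C_1=1$. We dilate space by $\eta$. The domain becomes $\D=\eta\X$, the spectrum lies in $S$, and the tail condition reads $\int_{\D^c}f^2<\delta_0\eta^d$.

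Since $|\partial S|=0$, there are a symmetric compact set $S'$ and $\delta>0$ such that $|S'|\geq(1-\eps/2)|S|$ and $S'_\delta$ lies in the interior of $S$. Fix two real Schwartz functions $\omega$ and $\phi$. The first has spectrum in $B(0,\delta)$ and satisfies $\omega(0)=1$. The second has spectrum in $S$, and its Fourier transform equals $1$ on $S'_\delta$. Put $h=1/\sigma$. Let $g\in L^2$ have spectrum in $S'_\delta$ and summable values on $h\Z^d$. Expanding its Fourier transform in a Fourier series on $[-\pi/h,\pi/h]^d$ yields
\begin{equation}\label{eq:shannon}
g=h^d\sum_{u\in h\Z^d}g(u)\,\phi(\cdot-u).
\end{equation}

\emph{Step 1: many localized functions vanish on the design.}
Fix any design. Let $C'$ be its power function for the spectrum $S'$, and let $K'=|S'|/(2\pi)^d$. We have $C'\leq K'$ and $n\leq(1-\eps/2)K'|\D|$. By the analogue of \eqref{eq:trace}, the set
$$E=\{x\in\D:\ C'(x)\geq\eps K'/4\}$$
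has measure at least $\eps|\D|/4$. For $x\in E$, \eqref{eq:power} provides a real function $F\neq0$ with spectrum in $S'$, vanishing on the design, such that $F(x)\geq\frac12\sqrt\eps\,\InfNorm F$. Normalize $F\omega(\cdot-x)$ in sup-norm. The resulting function $H$ vanishes on the design, has spectrum in $S'_\delta$, and satisfies
\begin{equation}\label{eq:ghost}
\InfNorm H=1,\qquad |H(y)|\leq A_1(1+|y-x|)^{-2d-2},
\end{equation}
where $A_1$ depends only on $\omega$ and $\eps$.

Let $\gamma=\eps/(16d)$ and let $r$ be a large multiple of $h$. Tile $\R^d$ by the cells $v+[-r/2,r/2)^d$, $v\in r\Z^d$. The core of a cell is $v+Q$, where $Q=(1-\gamma)[-r/2,r/2]^d$. Set
$$\Theta(y)=A_1(1+\dist(y,Q))^{-2d-2}.$$
The distance from the cell of $0$ to the core of $v\neq0$ is at least $\gamma|v|_\infty/2$. We can therefore fix $r$, independently of $\eta$, so that
\begin{equation}\label{eq:overlap}
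\sum_{v\in r\Z^d\setminus\{0\}}\Theta(y-v)\leq\eps/4\qquad\text{for all } y\in[-r/2,r/2)^d .
\end{equation}
Let $\cG$ be the set of real functions $G$ with spectrum in $S'_\delta$ such that $\InfNorm G=1$ and $|G|\leq\Theta$. By \eqref{eq:overlap}, $|G|\leq\eps/4$ outside the cell of $0$, so $|G|$ reaches the value $1$ in that cell.

Let $\mathcal V$ be the set of $v$ whose cell is contained in $\D$. Since $|\partial\X|=0$, for large $\eta$ their cores cover $\D$ up to a set of measure at most $\eps|\D|/8$. Call $v\in\mathcal V$ \emph{good} if its core meets $E$. There are at least $\eps|\D|/(8r^d)$ good cells. By \eqref{eq:ghost}, for each good $v$ there is $H_v\in\cG$ such that $H_v(\cdot-v)$ vanishes on the design.

\medskip
\emph{Step 2: the prior.}
Fix an integer $J$ with $2^{-J}\leq\eps/4$, and $b>0$ with $b\sup_y\sum_{u\in h\Z^d}|\phi(y-u)|\leq\eps/4$. Define
$$\Vert g\Vert_*=h^d\sum_{u\in h\Z^d}(1+|u|)^{d+1}|g(u)| .$$
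The elements of $\cG$ are dominated by $\Theta$, and $\Vert\Theta\Vert_*<\infty$. Hence $\cG$ is totally bounded for $\Vert\cdot\Vert_*$. Let $\cG_0\subset\cG$ be a finite net of radius $b\eps/(2J)$. It depends neither on $\eta$ nor on the design.

Consider the following independent variables. For $v\in\mathcal V$, $G_v$ is uniform on $\cG_0$ and $s_v$ is a uniform sign. For $u\in h\Z^d$, $\xi_u$ is uniform on $[-b_u,b_u]$, where $b_u=b(1+\dist(u,\D))^{-d-1}$. Put
\begin{equation}\label{eq:prior}
f=(1-\eps/2)\Big(\sum_{v\in\mathcal V}s_vG_v(\cdot-v)+\sum_{u\in h\Z^d}\xi_u\,\phi(\cdot-u)\Big).
\end{equation}
The series converges in $L^2$ and $f$ has spectrum in $S$. By \eqref{eq:overlap} and the choice of $b$, we have $\InfNorm f\leq(1-\eps/2)(1+\eps/2)<1$. The decay of $\Theta$ and $\phi$ also gives $|f(y)|\leq A(1+\dist(y,\D))^{-d-1}$, whence
$$\eta^{-d}\int_{\D^c}f^2\leq A\int_{\X^c}(1+\eta\dist(x,\X))^{-2d-2}dx\longrightarrow0 .$$
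For large $\eta$, the prior is thus supported by the dilated class $\cF$.

\medskip
\emph{Step 3: hidden signs.}
Fix the design and the estimator. Say that a good $v$ is \emph{matched} if $\Vert G_v-H_v\Vert_*\leq b\eps/(2J)$. These events are independent, each has probability at least $1/\#\cG_0$, and the number of good cells tends to infinity uniformly in the design. For large $\eta$, there are thus at least $J$ matched cells with probability at least $1-\eps/4$. Condition on such a value of $(G_v)$ and select a set $\mathcal J$ of $J$ matched cells.

Let $f^\circ$ be given by \eqref{eq:prior}, with $G_v$ replaced by $H_v$ for $v\in\mathcal J$. By \eqref{eq:shannon}, this replacement amounts to shifting each $\xi_u$ by
$$t_u=h^d\sum_{v\in\mathcal J}s_v(H_v-G_v)(u-v).$$
Given the signs, the total variation distance between the laws of $(\xi_u)$ and $(\xi_u+t_u)$ is at most
$$\sum_u\frac{|t_u|}{2b_u}\leq\frac1{2b}\sum_{v\in\mathcal J}\Vert H_v-G_v\Vert_*\leq\frac\eps4,$$
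because $\dist(u,\D)\leq|u-v|$. So the probabilities of success for $f$ and for $f^\circ$ differ by at most $\eps/4$.

The data produced by $f^\circ$ do not depend on $(s_v)_{v\in\mathcal J}$. Fix all the other variables. By \eqref{eq:overlap}, two distinct values of $(s_v)_{v\in\mathcal J}$ give functions whose uniform distance on $\D$ is at least
$$2(1-\eps/2)(1-\eps/4)>2(1-\eps).$$
The estimator therefore succeeds for at most one of these $2^J$ values. Altogether, the probability of success under the prior is at most $3\eps/4$.
\end{proof}

\section{Confidence regions above the Nyquist number}\label{sect:above}

We first prove a sampling inequality on the torus with almost no oversampling. Its constant is large, but it is subexponential in the degree. An exponentially decaying window can then absorb it.

\subsection{Random points on the torus}

For a finite set $\Gamma\subset\Z^d$, let $V_\Gamma$ be the complex span of the functions $e^{2\pi i\,j\cdot y}$, $j\in\Gamma$, on $\R^d/\Z^d$. It is known that $\#\Gamma$ random points determine the elements of $V_\Gamma$ almost surely \cite{BG04}. We need a quantitative form of this fact. In this subsection, constants depend only on $d$.

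\begin{lem}[Sampling inequality near the critical number of points]\label{lem:torus}
There is a constant $A_d$ with the following property. Let $m\geq2$ be an integer, $t\geq A_d\log m$ and $k=\lceil t\,m^{3/4}\rceil$. Let $\Gamma\subset\Z^d$ be nonempty and such that
$$\Gamma^+=\Gamma+\{0,\dots,k\}^d\subset[-m,m]^d.$$
Let $M=\#\Gamma^+$, and let $Y_1,\dots,Y_M$ be independent and uniform on the torus. Then, with probability at least $1-e^{-t}$,
$$\InfNorm P\leq e^{A_dkt}\max_{i\leq M}|P(Y_i)|\qquad\text{for all }P\in V_\Gamma .$$
\end{lem}

\begin{proof}
The assumptions imply $k\leq2m$ and $(k+1)^d\leq M\leq(3m)^d$. Equip $V=V_{\Gamma^+}$ with the $L^2$ norm, so that $\InfNorm P\leq\sqrt M\Vert P\Vert_2$ on $V$. We only use the first $p=M-k^d$ points.

\medskip
\emph{Step 1: the functions vanishing at $p-1$ points are spread over the torus.}
Let $(P_j)$ be an orthonormal basis of $V^0=\{P\in V:P(Y_1)=\dots=P(Y_{p-1})=0\}$, and set
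$$\psi(y)=\sum_j|P_j(y)|^2=\max\{|P(y)|^2:\ P\in V^0,\ \Vert P\Vert_2\leq1\}.$$
We have $\int\psi=\dim V^0\geq k^d$. Both $V$ and the law of the points are translation invariant. Hence $\Esp\,\psi(y)$ does not depend on $y$, and is at least $k^d$.

Divide the torus into equal cubes of side $1/\lceil m/k\rceil$, a number lying between $k/(3m)$ and $k/m$. For such a cube $Q$, let $Z=\int_Q\psi$. Then
$$\Esp Z\geq k^d|Q|\geq(t^2\sqrt m/3)^d.$$
Deleting one point enlarges $V^0$ by at most one dimension, and so increases $Z$ by an amount in $[0,1]$. Moving one point thus changes $Z$ by at most $1$. McDiarmid's inequality (A4) gives, for $A_d$ large,
$$\prob\left(Z\leq\tfrac12\Esp Z\right)\leq\exp\left(-\frac{(\Esp Z)^2}{2M}\right)\leq\exp\left(-\tfrac12(t^4/27)^d\right)\leq e^{-4t}.$$
Outside this event, there is $y_Q\in Q$ with $\psi(y_Q)\geq k^d/2\geq1$. There is then $P\in V^0$ with $\Vert P\Vert_2=1$ and $|P(y_Q)|\geq1$.

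\medskip
\emph{Step 2: interpolation at $p$ points.}
Let $\rho\leq\sqrt d\,k/m$ be the diameter of $Q$. For a unit vector $\nu$, the entire function $g(z)=P(y_Q+z\rho\nu)/P(y_Q)$ satisfies $g(0)=1$ and
$$|g(z)|\leq\sqrt M\,e^{2\pi\sqrt d\,m\rho|z|}\leq e^{Ak}\qquad(|z|\leq2e).$$
By Cartan's estimate (A3), $|g|\geq e^{-Akt}$ on $[0,1]$ outside a set of length at most $e^{-4t}$. We integrate in polar coordinates around $y_Q$ and use $\psi\geq|P|^2$. This shows that $\psi\geq e^{-Akt}$ on $Q$, outside a set of measure at most $Ae^{-4t}|Q|$.

The point $Y_p$ is independent of $\psi$. Summing over the cube that contains it, we obtain
$$\prob\big(\psi(Y_p)<e^{-Akt}\big)\leq Ae^{-4t}.$$
The same bound holds when $Y_p$ is exchanged with any $Y_i$, $i<p$. Hence, with probability at least $1-AMe^{-4t}\geq1-e^{-t}$, there are $L_1,\dots,L_p\in V$ such that
\begin{equation}\label{eq:lagrange}
L_i(Y_j)=\mathbf 1_{i=j}\quad(i,j\leq p),\qquad\InfNorm{L_i}\leq\sqrt M\,e^{Akt}.
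\end{equation}

\medskip
\emph{Step 3: a multiplier removes the remaining $k^d$ dimensions.}
Assume \eqref{eq:lagrange}, and let $P\in V_\Gamma$ with $\InfNorm P=1$. The products $PR$, for $R\in V_{\{0,\dots,k\}^d}$, form a subspace of $V$ of dimension $(k+1)^d$. The span of the $L_i$ has codimension $k^d$ in $V$. These two subspaces therefore intersect nontrivially, and there is $R$ with $\InfNorm R=1$ and
$$PR=\sum_{i\leq p}P(Y_i)R(Y_i)L_i .$$
It follows that
\begin{equation}\label{eq:PR}
\InfNorm{PR}\leq M^{3/2}e^{Akt}\max_{i\leq p}|P(Y_i)| .
\end{equation}

On the other hand, by Bernstein's inequality (A1), $|P|\geq1/2$ on some cube of side $c/m$. This cube contains a product grid with $k+1$ nodes per coordinate and spacing $c/(mk)$. Now $R$ is a polynomial of degree at most $k$ in each variable $e^{2\pi iy_a}$. Lagrange's formula in each variable gives
$$1=\InfNorm R\leq\big((k+1)(Amk)^k\big)^d\max_{\text{grid}}|R| .$$
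Thus $\InfNorm{PR}\geq e^{-Ak\log m}$. Together with \eqref{eq:PR}, this proves the lemma.
\end{proof}

\subsection{A maximum principle}

Let $\cB(E)$ denote the bounded continuous functions on $\R^d$ with spectrum in $E$. We set
$$\ell=\eta^{-1/3},\qquad\X^-=\{x:\ B(x,\sqrt d\,\ell)\subset\X\}.$$

\begin{lem}[Decay inside the domain]\label{lem:max}
Fix $c_0\in(0,1]$ and let $\eta$ be large enough. Assume that $c_0\eta^{-1/7}\leq\delta\leq1$ and
\begin{equation}\label{eq:ndelta}
n\geq(1+\delta)\,|\X|\,|S_{3\delta}|\,(\eta/2\pi)^d .
\end{equation}
Then the following holds with probability at least $1-\exp(-\eta^{1/200})$. For every $F\in\cB(\eta S)$ that vanishes on the design and satisfies $\InfNorm F\leq1$, and for every ball $B(y,r)\subset\X^-$,
\begin{equation}\label{eq:decay}
|F(x)|\leq2\exp\left(-\delta\eta\sqrt{r^2-|x-y|^2}\right)\qquad(x\in B(y,r)).
\end{equation}
\end{lem}

\begin{proof}
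\emph{Step 1: the favorable event.}
We apply Lemma~\ref{lem:torus} with
$$\lambda=\frac{\eta\ell}{2\pi},\qquad\Gamma=\Z^d\cap\lambda S_{2\delta},\qquad m=\lceil(\sigma+3)\lambda\rceil,\qquad t=\eta^{1/100}.$$
We have $kt\leq A\eta^{13/25}$ and $\delta\lambda\geq c\eta^{11/21}$. Since $13/25<11/21$,
\begin{equation}\label{eq:scales}
kt=o(\delta\lambda).
\end{equation}
In particular, the unit cubes centered at the points of $\Gamma^+$ lie in $\lambda S_{3\delta}$. So $\Gamma^+\subset[-m,m]^d$ and $M\leq\lambda^d|S_{3\delta}|$.

Consider the cubes $Q=q+[-\ell/2,\ell/2)^d$, with $q\in(\ell/2)\Z^d$, that are contained in $\X$. There are at most $A\ell^{-d}$ of them. By \eqref{eq:ndelta}, the number of design points in $Q$ is binomial with mean at least $(1+\delta)\lambda^d|S_{3\delta}|$. By (A4), it is smaller than $M$ with probability at most $\exp(-c\delta^2\lambda^d)\leq\exp(-c\eta^{8/21})$. Given which points fall in $Q$, these points are independent and uniform on $Q$. By Lemma~\ref{lem:torus} and a union bound, with probability at least $1-\exp(-\eta^{1/200})$, all these cubes satisfy
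\begin{equation}\label{eq:local}
\InfNorm P\leq e^{A_dkt}\max_{X_i\in Q}|P(X_i)|\qquad\text{whenever }P(\ell\,\cdot)\in V_\Gamma .
\end{equation}
We work on this event from now on.

\medskip
\emph{Step 2: periodization.}
We claim that every $G\in\cB(\eta S_\delta)$ vanishing on the design satisfies
\begin{equation}\label{eq:half}
|G(x)|\leq\tfrac12\InfNorm G\qquad(x\in\X^-).
\end{equation}
Let $\InfNorm G=1$ and $x\in\X^-$. One of the above cubes $Q$ has a center $q$ with $|x-q|_\infty\leq\ell/4$. With $\sinc s=(\sin s)/s$, put
$$\omega(u)=\prod_{a=1}^d\sinc(16u_a/\ell)^j,\qquad j=\left\lfloor\frac{\delta\eta\ell}{16\sqrt d}\right\rfloor .$$
The spectrum of $\omega$ lies in $B(0,\delta\eta)$. Thus $G\,\omega(\cdot-x)$ is integrable with spectrum in $\eta S_{2\delta}$. Computing Fourier coefficients, we see that its periodization
$$P(u)=\sum_{v\in\Z^d}G(u+\ell v)\,\omega(u+\ell v-x)$$
satisfies $P(\ell\,\cdot)\in V_\Gamma$. For $u\in Q$ and $v_a\neq0$, we have $|u_a+\ell v_a-x_a|\geq\ell|v_a|/4$. Hence
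$$|P(u)-G(u)\omega(u-x)|\leq\sum_{v\neq0}\ \prod_{a:\,v_a\neq0}(4|v_a|)^{-j}\leq A4^{-j}\qquad(u\in Q).$$
We use this bound at the design points in $Q$, and then at $u=x$. With \eqref{eq:local}, it gives $|G(x)|\leq Ae^{A_dkt}4^{-j}$. Since $j\geq c\delta\lambda$, this tends to zero by \eqref{eq:scales}, and \eqref{eq:half} follows.

\medskip
\emph{Step 3: comparison with a window.}
The function $\chi(x)=\cos\big(\delta\eta\sqrt{|x-y|^2-r^2}\big)$ is bounded on $\R^d$ and extends to an entire function. For $z\in\mathbb C^d$, the identity $2(\operatorname{Im}\sqrt\zeta)^2=|\zeta|-\operatorname{Re}\zeta$ shows that $|\operatorname{Im}\sqrt{z\cdot z-r^2}|\leq|\operatorname{Im}z|+r$. By (A1), $\chi\in\cB(B(0,\delta\eta))$, so \eqref{eq:half} applies to $G=F\chi$.

Outside $B(y,r)$ we have $|G|\leq1$, and inside we have $|G|\leq\InfNorm G/2$. Therefore $\InfNorm G\leq1$. As $\chi(x)=\cosh(\delta\eta\sqrt{r^2-|x-y|^2})$ in the ball, this proves \eqref{eq:decay}.
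\end{proof}

\subsection{Main results}

The bound \eqref{eq:decay} says nothing at the boundary of $\X$. We reach the boundary by restricting $F$ to a line and using the following consequence of the Poisson inequality.

\begin{lem}\label{lem:line}
Let $g$ be an entire function of one variable with $|g(z)|\leq e^{\tau|\operatorname{Im}z|}$. For $0<a<a'$,
$$\log|g(0)|\leq\tau a+\frac a\pi\int_a^{a'}\frac{\log|g(s)|}{s^2}\,ds .$$
\end{lem}

\begin{proof}
We may assume $g(0)\neq0$. The function $g_1(u)=g(\sqrt{u^2+a^2})\,g(-\sqrt{u^2+a^2})$ is entire, of exponential type at most $2\tau$, and $g_1(ia)=g(0)^2$. On the real line, $|g_1(u)|\leq|g(\sqrt{u^2+a^2})|\leq1$. By (A2),
$$2\log|g(0)|\leq2\tau a+\frac{2a}\pi\int_0^\infty\frac{\log|g(\sqrt{u^2+a^2})|}{u^2+a^2}\,du .$$
Substitute $s=\sqrt{u^2+a^2}$. The result follows because $du/ds\geq1$ and the integrand is nonpositive.
\end{proof}

\begin{prop}[Collapse of the RKHS region]\label{prop:above}
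Let the design be i.i.d.\ uniform on $\X$.
\begin{enumerate}
\item[(a)] Fix $\eps>0$. There is $c>0$ such that, for all $\eta$ large enough and all $n\geq(1+\eps)N$,
$$\prob\left(W\leq e^{-c\eta}\right)\geq1-\exp(-\eta^{1/200}).$$
\item[(b)] Assume in addition that $S$ is convex and that $\X$ is a union of closed balls of radius $r_0$. There is $c>0$ such that, for all $\eta$ large enough, all $\eps\in[\eta^{-1/7},1]$ and all $n\geq(1+\eps)N$,
$$\prob\left(W\leq e^{-c\eps^2\eta}\right)\geq1-\exp(-\eta^{1/200}).$$
\end{enumerate}
\end{prop}

\begin{proof}
In case (a), $|S_{3\delta}|\to|S|$ as $\delta\to0$, since $S$ is compact. So \eqref{eq:ndelta} holds for some fixed $\delta\in(0,1]$. In case (b), $S_{3\delta}\subset(1+A\delta)S$, so \eqref{eq:ndelta} holds with $\delta=c_0\eps$ for a small constant $c_0$.

We work on the event of Lemma~\ref{lem:max}. Let $F$ and $x\in\X$ be as in the definition of $U$. For any unit vector $\nu$, Lemma~\ref{lem:line} applies to $g(s)=F(x+s\nu)$ with $\tau=\sigma\eta$, by (A1).

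\medskip
(a) Take $\nu$ as in \eqref{eq:cone}, and set $a=r_0\exp(-4\pi\sigma/(\delta\beta))$. For large $\eta$ we have $\beta a/2\geq\sqrt d\,\ell$, so that $B(x+s\nu,\beta s/2)\subset\X^-$ for all $s\in[a,r_0]$. At the center of this ball, \eqref{eq:decay} gives $\log|g(s)|\leq\log2-\delta\eta\beta s/2$. By Lemma~\ref{lem:line},
$$\log|F(x)|\leq1+a\eta\left(\sigma-\frac{\delta\beta}{2\pi}\log\frac{r_0}a\right)=1-\sigma a\eta .$$

(b) Let $x\in B(y,r_0)\subset\X$, and let $\nu$ point from $x$ to $y$ (any $\nu$ will do if $x=y$). Put $r=r_0-\sqrt d\,\ell$, so that $B(y,r)\subset\X^-$. Set $a=r_0(\delta/(4\pi\sigma))^2$. Since $a\geq c\eta^{-2/7}$, for large $\eta$ we have $2\sqrt d\,\ell\leq a\leq r_0/8$. For $s\in[a,4a]$,
$$|x+s\nu-y|\leq r_0-s\leq r-s/2,\qquad\text{hence}\qquad r^2-|x+s\nu-y|^2\geq r_0s/4 .$$
Thus \eqref{eq:decay} gives $\log|g(s)|\leq\log2-\delta\eta\sqrt{r_0s}/2$ on $[a,4a]$. By Lemma~\ref{lem:line},
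$$\log|F(x)|\leq1+\sigma a\eta-\frac{\delta\eta\sqrt{r_0a}}{2\pi}=1-\sigma a\eta .$$

In both cases $U\leq e^{1-\sigma a\eta}$, where $a$ is a constant in (a) and a constant multiple of $\eps^2$ in (b). Since $a\eta\geq c\eta^{5/7}$, the factor $A\sqrt N$ in \eqref{eq:WU} is absorbed by the exponential.
\end{proof}

The two sides of the threshold now give the sample complexity. To first order, it depends neither on the confidence level nor on the required width.

\begin{cor}[Sharp sample size]\label{cor:n}
Fix $\alpha\in(0,1)$. Let $w=w_\eta>0$ satisfy $\limsup w<C_1$ and $\log(1/w)=o(\eta)$ as $\eta\to\infty$. Then
$$\min\{n:\ \cR_n(w)\geq1-\alpha\}=(1+o(1))\,N .$$
This is attained, to first order, by the uniform random design and the minimal norm interpolator.
\end{cor}

\begin{proof}
Take $\eps>0$ so small that $\eps<1-\alpha$ and $w\leq(1-\eps)C_1$ for large $\eta$. Proposition~\ref{prop:below} excludes every $n\leq(1-\eps)N$. For $n=\lceil(1+\eps)N\rceil$, Proposition~\ref{prop:above}(a) and \eqref{eq:WU} give $\sup_\X|f-\hat f|\leq Ae^{-c\eta}\leq w$ with probability tending to one, uniformly on $\cF$. It remains to let $\eps\to0$.
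\end{proof}

\section{The optimal width}\label{sect:rate}

We finally determine the order of $\log(1/W)$ everywhere above the threshold. The statement includes the case where $\eta$ is fixed and $n\to\infty$. When $n$ exceeds a large multiple of $N$, a routine polynomial approximation suffices. Proposition~\ref{prop:above} covers the remaining range.

\begin{prop}[Optimality of the exponent]\label{prop:rate}
Fix $\eps>0$ and put $\Phi=n^{1/d}\log(2n/N)$. There are constants $c,A,n_0$ such that, for all $\eta\geq1$ and all $n\geq\max\{(1+\eps)N,n_0\}$, the uniform random design satisfies
$$\prob\left(W\leq e^{-c\Phi}\right)\geq1-\exp(-n^c),\qquad\text{whereas}\qquad\cR_n\left(e^{-A\Phi}\right)\leq e^{-\Phi}.$$
Moreover, $W\geq e^{-A\Phi}$ for every design.
\end{prop}

\begin{proof}
We translate $\X$ so that $0$ is an interior point.

\medskip
\emph{Upper bound.}
Let $A_0$ be a large constant, chosen below. If $n\leq A_0N$, then $\Phi$, $n^{1/d}$ and $\eta$ have the same order, and Proposition~\ref{prop:above}(a) applies once $n_0$ is large.

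Assume now $n>A_0N$, and let $k=\lfloor c_1n^{1/d}\rfloor$. The real polynomials of total degree less than $k$ form a space of dimension at most $c_1^dn$. We choose $c_1$ small and apply (A5). With probability at least $1-e^{-cn}$, every set $\{x\in\X:p(x)>0\}$, with $p$ in this space, that contains no design point has measure at most $|\X|/4$. Apply this to the two polynomials $\pm p-\max_i|p(X_i)|$. We find that $|p|\leq\max_i|p(X_i)|$ on at least half of $\X$. The Remez inequality (A6), in a ball containing $\X$, then gives
$$\sup_\X|p|\leq A^k\max_i|p(X_i)| .$$

Let $F$ be as in the definition of $U$, and let $p$ be its Taylor polynomial of degree $k-1$ at $0$. By (A1), $|F-p|\leq(A\eta)^k/k!$ on $\X$. In particular, this bounds each $|p(X_i)|$. Therefore
$$U\leq(A\eta/k)^k\leq\big(A(N/n)^{1/d}\big)^k\leq(2n/N)^{-k/(2d)},$$
provided that $A_0$ is large enough. We conclude with \eqref{eq:WU}, as $N\leq n$.

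\medskip
\emph{Lower bound.}
Let now $k=\lceil n^{1/d}\rceil$ and $D=(k+1)^d>n$. Fix $\sigma_0>0$ with $[-2\sigma_0,2\sigma_0]^d\subset S$, and a real Schwartz function $\phi$ with spectrum in $[-\sigma_0,\sigma_0]^d$ and $\phi(0)=1$. For $\theta\in\R^D$, let $p_\theta$ be the polynomial of degree at most $k$ in each variable with coefficient vector $\theta$. Set
$$f_\theta(x)=\frac{c_2}D\,\phi(x)\;p_\theta\left(\sin\frac{\sigma_0\eta x_1}k,\dots,\sin\frac{\sigma_0\eta x_d}k\right).$$
This function belongs to $\cH$. If $\theta\in[-1,1]^D$, then $|f_\theta|\leq c_2|\phi|$, so $f_\theta\in\cF$ for a small constant $c_2$.

We have $\phi\geq1/2$ on a fixed cube centered at $0$ and contained in $\X$. Recall that $\eta/k\leq A$, because $n\geq N$. When $x$ runs over this cube, the vector of sines thus covers $[-\rho,\rho]^d$, where $\rho=c(N/n)^{1/d}\leq1$. The coefficient bound in (A6) gives
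\begin{equation}\label{eq:sep}
\sup_\X|f_\theta|\geq\frac{c_2}{2D^{3/2}}\,(\rho/3)^{dk}\,|\theta|\geq e^{-A_2\Phi}|\theta|\qquad(\theta\in\R^D).
\end{equation}

Fix a design. Since $D>n$, there is a unit vector $v\in\R^D$ such that $f_v$ vanishes on it. As $\Vert f_v\Vert_2\leq A$, \eqref{eq:power} and \eqref{eq:sep} give $W\geq e^{-A\Phi}$.

Finally, let $\theta$ be uniform on $[-1,1]^D$ and fix an estimator. The data are constant along each line parallel to $v$. By \eqref{eq:sep}, the set of $\theta$ such that $\sup_\X|f_\theta-\tilde f|\leq w$ meets each such line in a set of diameter at most $2we^{A_2\Phi}$. The projection of $[-1,1]^D$ on $v^\perp$ has volume $2^{D-1}\sum_j|v_j|\leq2^{D-1}\sqrt D$. By Fubini's theorem, the probability of success is at most $\sqrt D\,we^{A_2\Phi}$. This is at most $e^{-\Phi}$ for $w=e^{-A\Phi}$ with $A$ large.
\end{proof}

\section{Conclusion and perspectives}\label{sect:concl}

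In the Paley-Wiener case, the conservativeness observed in \cite{GR} has a limited price. Consider any change of concentration inequality, of error bound, of estimator, or of design, the design being chosen before the observations. At large bandwidth, such a change saves at most $o(N)$ of the observations needed for a nontrivial maximal width. Above the threshold, it improves the logarithm of the width by at most a constant factor. In particular, exact observations at uniform random points need no logarithmic oversampling in any dimension, despite the holes in the design.

\bigskip\noindent
These conclusions have restrictions. The upper bounds use the absence of noise in an essential way, since the constant in Lemma~\ref{lem:torus} is far too large for stable reconstruction. The coverage \eqref{eq:region} holds for every $n$, but the threshold is established only for large $\eta$, and our proofs give no realistic value of $\eta$ from which it applies.

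\bigskip\noindent
We do not claim that the exponent $1/7$ in Proposition~\ref{prop:above}(b) is optimal, and the size of the transition window for $d\geq2$ remains open. The factor $\eps^2$ agrees with the rate obtained in \cite{HZ} for one-sided equispaced samples on the line, but we have not proved a matching lower bound as $\eps\to0$. It would also be interesting to locate the threshold for a non-uniform design distribution.

\subsection*{Appendix. Classical inequalities}

\paragraph{(A1) Band-limited functions \cite[Ch.~7]{Hormander}, \cite[Ch.~6 and 11]{Boas}.}
A function $F\in\cB(B(0,\tau))$ extends to an entire function with $|F(z)|\leq\InfNorm Fe^{\tau|\operatorname{Im}z|}$. Its $k$-th derivative in any unit direction is bounded on $\R^d$ by $\tau^k\InfNorm F$ (Bernstein's inequality). Conversely, an entire function bounded by a multiple of $e^{\tau|\operatorname{Im}z|}$ belongs to $\cB(B(0,\tau))$. If $F\in\cB(E)$ and $G\in\cB(E')$ with $E,E'$ compact, then $FG\in\cB(E+E')$.

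\paragraph{(A2) Poisson inequality \cite[Ch.~6]{Boas}.}
If $g$ is entire of exponential type at most $\tau$ and bounded on $\R$, then for $a>0$,
$$\log|g(ia)|\leq\tau a+\frac a\pi\int_\R\frac{\log|g(u)|}{u^2+a^2}\,du .$$

\paragraph{(A3) Cartan's estimate \cite[Ch.~I, Theorem 11]{Levin}.}
Let $g$ be holomorphic on $\{|z|\leq2e\}$, with $g(0)=1$ and $|g|\leq e^H$. For every $u\geq1$, we have $|g|\geq e^{-7uH}$ on $[0,1]$ outside a set of length at most $e^{-u}$.

\paragraph{(A4) Concentration \cite{BLM}.}
Let $Z$ be a function of at most $M$ independent variables, which changes by at most $1$ when one variable is changed. Then $\prob(Z\leq\Esp Z-s)\leq e^{-2s^2/M}$ for $s>0$. If $Z$ is binomial, then $\prob(Z\leq(1-s)\Esp Z)\leq e^{-s^2\Esp Z/2}$ for $s\in(0,1)$.

\paragraph{(A5) Vapnik-Chervonenkis inequality \cite[Ch.~12 and 13]{DGL}.}
Let $p$ range over a vector space of real polynomials of dimension $D$, with $1\leq D\leq n$. Let $\mu_n$ be the empirical measure of $n$ independent points with law $\mu$. Then
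$$\prob\Big(\sup_p|\mu_n(p>0)-\mu(p>0)|>1/4\Big)\leq8(en/D)^De^{-n/512}.$$

\paragraph{(A6) Polynomials.}
Let $B\subset\R^d$ be a convex body, $E\subset B$ a set of positive measure, and $p$ a real polynomial of total degree at most $k$. Then $\sup_B|p|\leq(4d|B|/|E|)^k\sup_E|p|$ \cite{BrG}.

If $p$ has degree at most $k$ in each variable and $0<\rho\leq1$, its coefficients are bounded by $(3/\rho)^{dk}\sup_{[-\rho,\rho]^d}|p|$. Indeed, in one variable, Bernstein's bound on the growth of a polynomial off an interval gives $|p(z)|\leq(3/\rho)^k\sup_{[-\rho,\rho]}|p|$ for $|z|\leq1$. One applies this in each variable and concludes with Cauchy's formula.

\end{document}
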